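\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,mathrsfs,hyperref}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\TA}{\mathscr{T}_A}
\newcommand{\TB}{\mathscr{T}_B}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\vs}{v_{\mathrm{sup}}^{\mathrm{s}}}
\newcommand{\vw}{v_{\mathrm{sup}}^{\mathrm{w}}}
\newcommand{\es}{e_n^{\mathrm{s}}}
\newcommand{\ew}{e_n^{\mathrm{w}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{High Probability Guarantees in Repeated Games:\\ A Short Minimax Proof}
\author{Claude}
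\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delgosha, Gohari and Akbarpour found the supremum of the payoffs that a player
can guarantee with probability tending to one in a zero-sum repeated game with
incomplete information, when states and actions are finite and the players
observe actions but not payoffs. Their proof passes through the Aumann--Maschler
theorem on expected payoffs. We prove the full result using only the minimax
theorem for matrices and the inequalities of Markov and Chebyshev. We ask the
player to reach her target simultaneously in all states compatible with her side
information. This changes her optimal failure probability by at most a constant
factor, and it leaves a game without hidden information, in which it is enough
to answer a known opponent. That last step follows Hart, and Rakhlin, Sridharan
and Tewari.
\end{abstract}

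\section{Introduction}

A player with a large expected payoff may still do badly much of the time.
Delgosha, Gohari and Akbarpour \cite{DGA} therefore asked which payoffs can be
secured in a long zero-sum game with probability close to one. In their model, a
hidden state selects one of finitely many finite payoff tables. Alice and Bob
each receive side information about the state, and afterwards they see only the
actions played. The main theorem of \cite{DGA} says that Alice's threshold is
the least value of a matrix game obtained by averaging tables that her side
information cannot tell apart. This paper gives a short proof of that theorem.

The idea can be seen in the game of Figure~\ref{fig:game}, which is
\cite[Example 1]{DGA} with $1$ added to every payoff. Bob knows the state and
Alice does not. No fixed mixed action secures her more than $1/2$ in both
tables, so it may seem that she has to infer the state from Bob's behavior.
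Suppose, however, that she knew the probability $y$ with which he is about to
play $U$. By playing $R$ with probability $1-y$, she would give each of the
pairs $(R,U)$ and $(L,D)$ probability $y(1-y)\le 1/4$. By the law of large
numbers she would then earn about $3/4$ or more in \emph{both} tables, and the
state would be irrelevant. Now ``do well in both tables'' is a goal that depends
on the actions alone. For such a goal, the minimax theorem says that knowing
Bob's mixed actions is worth nothing to her against his best play. So she can do
equally well without knowing them.

\begin{figure}[ht]
\[
\begin{array}{c|cc} s=0 & U & D\\ \hline R & 0 & 1\\ L & 1 & 1\end{array}
\qquad\qquad
\begin{array}{c|cc} s=1 & U & D\\ \hline R & 1 & 1\\ L & 1 & 0\end{array}
\]
\caption{Alice's payoffs in the two states. She picks the row and Bob the column.}
\label{fig:game}
\end{figure}

\textbf{Our contribution:}
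We turn this reasoning into a proof of \cite[Theorem 2]{DGA}, for both the
strong and the weak notion of guarantee and for arbitrary side information on
both sides. The original proof first reduces to the case of a fully informed
Bob. It then introduces a game in which he secretly chooses the state
\emph{before} the play, repeats that game in blocks, and applies Azuma's
inequality. Finally it evaluates the block game by the Aumann--Maschler theorem,
with an error term uniform in the prior \cite{AM,Zamir}.

We let Bob, in effect, choose the state \emph{after} the play.
Lemma~\ref{lem:reduction} shows that this changes the optimal failure
probability by at most a constant factor, for every horizon and every target.
Bob then has no secret to use or conceal, so both the blocks and the theory of
expected payoffs drop out. Two short estimates finish the proof, and they give
explicit bounds at every horizon.

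\textbf{Related work:}
Treating the states as coordinates of a vector payoff is classical. Aumann and
Maschler \cite{AM} and Kohlberg \cite{Kohlberg} obtain strategies for the
uninformed player in this way, by approaching an orthant in the sense of
Blackwell \cite{Blackwell}; see also \cite{MPS}. The achievability half of the
theorem follows from Blackwell's theorem, and our inequality \eqref{eq:reply} is
his dual condition. We regard this route as known, and as the main alternative
to compare with. Whether approachability is proved by projections
\cite{Blackwell}, by regret minimization \cite{ABH} or by tracking responses
\cite{BS}, one has to design a feedback rule and show, by a recursion or a
regret bound, that it controls every opponent. Our proof is simpler in that it
has no such step: no weights on the states are maintained, and no potential
function has to be found. Blackwell's argument is also brief when written out
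for an orthant, and it has the advantage of an explicit strategy that does not
depend on the horizon. Ours comes from backward induction.

The device of answering a known opponent and then invoking the minimax theorem
is not ours. Hart \cite{Hart} used it to prove that calibrated forecasts exist.
Rakhlin, Sridharan and Tewari \cite[Section 5.2]{RST} used it, through a general
decomposition of the value of online learning problems, to prove approachability
in Banach spaces. These are the closest earlier works, and
Proposition~\ref{prop:lower} is an elementary finite instance of their argument.
What we add is the two-sided reduction of Lemma~\ref{lem:reduction} and the
resulting proof of the whole theorem. No result of these papers is used below.

\textbf{Organization:}
Section~\ref{sec:model} sets up the game. Section~\ref{sec:review} recalls two
textbook facts, with their proofs. Section~\ref{sec:main} proves the theorem,
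and Section~\ref{sec:app} applies the finite-horizon bound to an erasure channel.

\subsection{Notation}
The set of probability distributions on a finite set $K$ is $\Delta(K)$. A
matrix $g(a,b)$ is extended bilinearly to mixed actions, so that
$g(x,y)=\sum_{a,b}x(a)y(b)g(a,b)$. For tables $g_s$ and a distribution $q$ on
their indices, $g_q=\sum_s q(s)g_s$.

\section{Definitions and Problem Statement}\label{sec:model}

The set of states $\mS$ and the action sets $\mA$ of Alice and $\mB$ of Bob are
finite. In state $s$, Alice's payoff table is $g_s:\mA\times\mB\to\mathbb R$.
The state $S$ is drawn once from a prior $p_S$. As in \cite{DGA}, states of
probability zero are discarded, so $p_{\min}=\min_s p_S(s)>0$. Alice is told
$\TA(S)$ and Bob is told $\TB(S)$, where $\TA$ and $\TB$ are arbitrary functions
on $\mS$. We call the nonempty sets $\TA^{-1}(s_A)$ Alice's \emph{cells}.

At stages $i=1,\dots,n$ the players simultaneously choose actions $A_i$ and
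$B_i$. Both then see the history $H_i=(A_1,B_1,\dots,A_i,B_i)$, but not the
payoffs. The history $H_0$ is empty. For \emph{every} state $s$, put
\[
 \sigma_n(s)=\frac1n\sum_{i=1}^n g_s(A_i,B_i).
\]
This is a function of $H_n$ alone. Alice's actual payoff is $\sigma_n(S)$.

\begin{definition}
A \emph{plan} for a player assigns a mixed action to each history of length less
than $n$. Plans $\xi$ for Alice and $\eta$ for Bob define a law $\PP_{\xi,\eta}$
of $H_n$: given $H_{i-1}$, the actions $A_i$ and $B_i$ are independent, with
distributions $\xi(H_{i-1})$ and $\eta(H_{i-1})$. A (behavioral) \emph{strategy}
consists of one plan for each value of the player's side information.
\end{definition}

Under strategies $\alpha=(\alpha_{s_A})$ and $\beta=(\beta_{s_B})$, Alice misses
a target $v$ with probability
\begin{equation}\label{eq:fail}
 \PP\big(\sigma_n(S)<v\big)=\sum_{s\in\mS}p_S(s)\,
 \PP_{\alpha_{\TA(s)},\,\beta_{\TB(s)}}\big(\sigma_n(s)<v\big).
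\end{equation}
The following restates \cite[Definitions 4--6]{DGA}.

\begin{definition}
Let
\[
 \es(v)=\inf_\alpha\sup_\beta\PP\big(\sigma_n(S)<v\big),\qquad
 \ew(v)=\sup_\beta\inf_\alpha\PP\big(\sigma_n(S)<v\big).
\]
Alice can \emph{strongly guarantee} $v$ if $\es(v)\to0$ as $n\to\infty$, and can
\emph{weakly guarantee} $v$ if $\ew(v)\to0$. The suprema of these two sets of
targets are $\vs$ and $\vw$.
\end{definition}

Since $\ew(v)\le\es(v)$, we have $\vs\le\vw$. The problem is to compute both.

\section{Review of two standard facts}\label{sec:review}

The only result of game theory that we quote is von Neumann's minimax theorem
\cite{vN}: every finite real matrix $g$ satisfies
\[
 \max_x\min_b g(x,b)=\min_y\max_a g(a,y),
\]
where $x$ and $y$ range over mixed actions. The common number is the
\emph{value} of $g$. Backward induction extends the theorem to $n$ stages.

\begin{fact}\label{fact:saddle}
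For every event $F$ determined by $H_n$, there are a number $\VV(F)$ and
\emph{optimal plans} $\xi^*,\eta^*$ such that
\[
 \PP_{\xi^*,\eta}(F)\le\VV(F)\le\PP_{\xi,\eta^*}(F)
 \qquad\text{for all plans }\xi,\eta.
\]
\end{fact}
\begin{proof}
On histories of length $n$, let $f$ be the indicator of $F$. For a shorter
history $h$, let $f(h)$ be the value of the matrix $(f(h,a,b))_{a,b}$ with Alice
minimizing, and let $\xi^*(h),\eta^*(h)$ be optimal mixed actions in that
matrix. The sequence $\EE f(H_i)$ starts at $\VV(F):=f(H_0)$ and ends at
$\PP(F)$. It is nonincreasing if Alice follows $\xi^*$, and nondecreasing if Bob
follows $\eta^*$.
\end{proof}

The second fact is the weak law of large numbers.

\begin{fact}\label{fact:lln}
For $i=1,\dots,n$, let $Z_i\in[0,1]$ be a function of $H_i$ with
$\EE[Z_i\mid H_{i-1}]\ge c$. Then for every $\delta>0$,
\[
 \PP\Big(\frac1n\sum_{i=1}^nZ_i<c-\delta\Big)\le\frac1{4n\delta^2}.
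\]
\end{fact}
\begin{proof}
Given $H_{i-1}$, the variable $D_i=Z_i-\EE[Z_i\mid H_{i-1}]$ has mean zero and
variance at most $1/4$. So the $D_i$ are uncorrelated, and their sum has mean
zero and variance at most $n/4$. The event implies $\sum_iD_i<-n\delta$, and
Chebyshev's inequality applies.
\end{proof}

\section{Guaranteeing with High Probability}\label{sec:main}

Let $\uu(q)$ be the value of the average table $g_q$, with Alice maximizing. It
is continuous in $q$, so the minimum below is attained.

\begin{thm}[{\cite[Theorem 2]{DGA}}]\label{thm:main}
In the finite game of Section~\ref{sec:model}, for every prior of full support
and all side information functions $\TA$ and $\TB$,
\[
 \vs=\vw=v^*,\qquad\text{where}\quad
 v^*=\min_{K\text{ a cell}}\ \min_{q\in\Delta(K)}\uu(q).
\]
\end{thm}

Applying one increasing affine map to all the payoffs transforms $\vs$, $\vw$
and $v^*$ by that same map. We therefore assume from now on that all payoffs lie
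in $[0,1]$.

\begin{example}
In Figure~\ref{fig:game} the only cell is $\{0,1\}$, and
$\uu(q)=1-q(0)q(1)$. Hence $v^*=3/4$, the payoff found in the introduction.
\end{example}

We begin by removing the hidden information. Given $n$ and $v$, let
\[
 F_K=\{\sigma_n(s)<v\text{ for some }s\in K\},\qquad
 V_n(v)=\max_{K\text{ a cell}}\VV(F_K).
\]
Thus $F_K$ is the event that Bob, having seen the whole play, can name a state
of $K$ in which Alice misses her target. It is determined by $H_n$, so
Fact~\ref{fact:saddle} applies to it.

\begin{lem}\label{lem:reduction}
For all $n$ and $v$,
\[
 p_{\min}V_n(v)\le\ew(v)\le\es(v)\le V_n(v).
\]
\end{lem}
\begin{proof}
For the last inequality, let Alice follow her optimal plan for $F_K$ when she
learns that $S\in K$. Since $\{\sigma_n(s)<v\}\subseteq F_K$ for $s\in K$, the
term of \eqref{eq:fail} indexed by $s$ is at most $p_S(s)V_n(v)$, whatever Bob
does.

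For the first inequality, fix a cell $K$. Let Bob ignore his side information
and follow his optimal plan $\eta^*$ for $F_K$. Any strategy of Alice uses the
same plan $\xi$ in all states of $K$, so \eqref{eq:fail} is at least
\[
 p_{\min}\sum_{s\in K}\PP_{\xi,\eta^*}\big(\sigma_n(s)<v\big)
 \ge p_{\min}\PP_{\xi,\eta^*}(F_K)\ge p_{\min}\VV(F_K).\qedhere
\]
\end{proof}

\begin{rem}
The number $V_n(v)$ involves neither the prior nor $\TB$. So changing the prior
(keeping full support), Bob's side information, or the order of the quantifiers
alters the optimal failure probability by a factor that is bounded uniformly in
$n$ and $v$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to estimate $V_n(v)$ on the two sides of $v^*$.

\begin{prop}\label{prop:lower}
If $v=v^*-\delta$ with $\delta>0$, then $V_n(v)\le|\mS|/(4n\delta^2)$ for all $n$.
\end{prop}

\begin{prop}\label{prop:upper}
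If $v>v^*$, then $V_n(v)\ge1-v^*/v>0$ for all $n$.
\end{prop}

By Lemma~\ref{lem:reduction}, the first proposition shows that every $v<v^*$ can
be strongly guaranteed, and the second that no $v>v^*$ can be weakly guaranteed.
Hence $v^*\le\vs\le\vw\le v^*$, which is the theorem.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix a cell $K$. For $y\in\Delta(\mB)$, the minimax theorem for the matrix
$(g_s(a,y))_{a\in\mA,\,s\in K}$ gives
\begin{equation}\label{eq:reply}
 \max_{x\in\Delta(\mA)}\min_{s\in K}g_s(x,y)
 =\min_{q\in\Delta(K)}\max_{a\in\mA}g_q(a,y)
 \ge\min_{q\in\Delta(K)}\uu(q)\ge v^*.
\end{equation}
Let $r(y)$ be a maximizing $x$. Answer Bob's optimal plan $\eta^*$ for $F_K$
with the plan $\xi(h)=r(\eta^*(h))$. Under $\PP_{\xi,\eta^*}$ we then have
$\EE[g_s(A_i,B_i)\mid H_{i-1}]\ge v^*$ for every $i$ and every $s\in K$. By
Fact~\ref{fact:lln} and a union bound over $s\in K$,
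\[
 \VV(F_K)\le\PP_{\xi,\eta^*}(F_K)\le\frac{|K|}{4n\delta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Choose a cell $K$, a distribution $q\in\Delta(K)$ with $\uu(q)=v^*$, and a mixed
action $y$ with $g_q(a,y)\le v^*$ for all $a$. Let $\eta$ play $y$ after every
history, and let $\xi^*$ be Alice's optimal plan for $F_K$. The nonnegative
variable
\[
 Z=\sum_{s\in K}q(s)\sigma_n(s)=\frac1n\sum_{i=1}^ng_q(A_i,B_i)
\]
has mean at most $v^*$ under $\PP_{\xi^*,\eta}$, and $Z\ge v$ outside $F_K$.
Since $v>v^*\ge0$, Markov's inequality gives
\[
 \VV(F_K)\ge\PP_{\xi^*,\eta}(F_K)\ge1-\PP_{\xi^*,\eta}(Z\ge v)
 \ge1-\frac{v^*}{v}.\qedhere
\]
\end{proof}

\section{An application}\label{sec:app}

The introduction of \cite{DGA} describes a binary erasure channel driven by the
game. The tables take values in $\{0,1\}$, and the $i$th transmitted bit arrives
if $g_S(A_i,B_i)=1$ and is erased otherwise. Alice and Bob do not see the
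transmission. Our bound, combined with the classical random linear code, gives a
guarantee at every block length.

\begin{cor}
Let $\delta>0$ and $1\le k\le n(v^*-2\delta)$. Suppose that the transmitter and
the receiver share randomness independent of the game. Then Alice has a strategy
under which $k$ bits can be sent in $n$ channel uses with error probability at
most $|\mS|/(4n\delta^2)+2^{-n\delta}$, against every strategy of Bob.
\end{cor}
\begin{proof}
Alice uses the strategy from the proof of Lemma~\ref{lem:reduction}, with
$v=v^*-\delta$. By Proposition~\ref{prop:lower}, at least $nv$ bits arrive,
except with probability at most $|\mS|/(4n\delta^2)$. Encode
$m\in\mathbb F_2^k$ as $mG$, where $G$ is a shared uniformly random $k\times n$
binary matrix. For $m'\ne m$, the word $(m'-m)G$ is uniform and independent of
the erasures. So, given that at least $nv$ bits arrive, some wrong message
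agrees with all of them with probability at most $2^{k-nv}\le2^{-n\delta}$.
\end{proof}

The capacity theorem for compound arbitrarily varying channels in
\cite[Section 5]{DGA} uses Theorem~\ref{thm:main} only through its statement,
and we do not reprove it here.

\end{document}
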